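\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\exc}{\mathcal{E}}

\title{Sharp Label Complexity of Uncertainty Sampling\\ via Non-Convex Equivalent Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty sampling with gradient updates descends an equivalent loss. When this loss is convex, the theorem of Liu and Li guarantees excess classification risk $\varepsilon$ with $O(\varepsilon^{-4})$ labels, the same order as their passive bound. We remove convexity for the margin-based rule with linear predictors, and leave the algorithm unchanged. For the well-specified squared margin loss under a Tsybakov condition with exponent $\alpha$, we show that the dimension-free label complexity of the tuned algorithm is $\varepsilon^{-\kappa(\alpha)}$ up to logarithms. The exponent equals $4/(1+\alpha)$, $(3+\alpha)/(1+\alpha)$, $3/2$, and $(4+\alpha)/(1+\alpha)$ on four ranges separated by $\alpha=1,3,5$. For $\alpha<5$ this is polynomially better than every passive learner, and the upper bounds also hold for logistic regression. For $\alpha\le3$ no other continuous, monotone uncertainty function has a better exponent. For $\alpha<1$ the algorithm is minimax optimal among all active learners, with no logarithmic factor. Non-convexity is necessary: a rule with a convex equivalent loss cannot beat the passive minimax rate.
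\end{abstract}

\section{Introduction}
\label{sec:intro}

In active learning, features are cheap and labels are purchased one at a time. An acquisition rule is useful if it reaches a target accuracy with fewer labels than a random sample would need. The most convincing form of this statement compares an upper bound for the rule with a lower bound for passive learning.

Uncertainty sampling requests labels near the current decision boundary \citep{lewis1994}. Combined with stochastic gradient descent (SGD), it stores only an iterate and its running average, and it needs no version space or confidence set. This simplicity also makes it hard to analyze. The iterate selects its own training distribution, and a point on which it is confidently wrong is seldom queried.

\citet{liu2023} describe this feedback by an \emph{equivalent loss}, on which the algorithm performs ordinary SGD. Their main result (Theorem~1 and Corollary~1 there) assumes that this loss is convex. In a well-specified model, it bounds the excess binary risk after $n$ expected labels by $O(n^{-1/4})$ in any dimension. The query rate improves the leading coefficient relative to a passive upper bound. The result does not tell us whether the algorithm can attain a better rate, or whether it outperforms passive learning itself.

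Our starting point is that convexity forces the query probability to be nearly constant around the boundary, so that a convex rule is essentially passive. Larger savings require a sharply peaked rule. We study the query probability $1/(1+\mu|\theta^\top X|)$, whose equivalent loss is convex only for $\mu\le1$, and let $\mu$ grow with the target accuracy.

Our results come in three parts. First, we bound the excess binary risk of the averaged iterate for every $\mu$, allowing approximation error and requiring neither projection nor a gradient bound (Theorem~\ref{thm:first}). Second, in well-specified models, we replace the variance term of that bound by a term quadratic in the step size (Theorem~\ref{thm:second}). Third, we prove matching lower bounds. Together these give the label-complexity exponent at every noise level (Theorem~\ref{thm:main} and Table~\ref{tab:rates}). To our knowledge, this is the first dimension-free polynomial separation between this algorithm and all passive learners under noisy labels.

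\begin{table}[ht]
\centering
\begin{tabular}{ccccl}
\toprule
Noise exponent & Liu and Li & Best passive & This paper & Optimal among\\
\midrule
$0<\alpha\le1$ & $4$ & $\frac{4+\alpha}{1+\alpha}$ & $\frac{4}{1+\alpha}$ & all active learners\\[3pt]
$1\le\alpha\le3$ & $4$ & $\frac{4+\alpha}{1+\alpha}$ & $\frac{3+\alpha}{1+\alpha}$ & all admissible uncertainty functions\\[3pt]
$3\le\alpha\le5$ & $4$ & $\frac{4+\alpha}{1+\alpha}$ & $\frac32$ & all tunings of the margin rule\\[3pt]
$\alpha\ge5$ & $4$ & $\frac{4+\alpha}{1+\alpha}$ & $\frac{4+\alpha}{1+\alpha}$ & all tunings of the margin rule\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/\varepsilon$ in the number of labels, for the squared margin loss. Theorem~\ref{thm:main} states the scope of each optimality claim.}
\label{tab:rates}
\end{table}

\subsection{Related Works}

\paragraph{Uncertainty sampling.}
Querying with probability inversely related to the margin goes back to the selective-sampling Perceptron of \citet{cesa2006}. \citet{raj2022} pair this rule with the squared margin loss. They prove convergence on separable data, and their general noisy bound has an additive term of the order of the noise level. \citet{haimovich2024} extend such guarantees to loss-based rules and adaptive step sizes, with rates stated for surrogate losses. \citet{mussmann2018} relate threshold sampling to descent on the zero-one loss. \citet{cui2026} optimize query schedules for noiseless Gaussian data. The idea of cancelling an inverse-margin weight against the growth of a convex loss appears in the first two of these papers, and in passive learning under Massart noise \citep{chandrasekaran2025}. Proposition~\ref{prop:link} adapts that idea to excess risk.

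\paragraph{Active-learning theory.}
For linear noise models in $\mathbb R^d$, methods based on confidence ellipsoids need about $d\,\varepsilon^{-2/(1+\alpha)}$ labels \citep{dekel2012,gentile2022}. Bounds for general classes involve the VC dimension, star number, eluder dimension, or disagreement coefficient \citep{hanneke2015,sekhari2023}. These results concern other algorithms, and they are stronger than ours in fixed dimension. Like \citet{liu2023}, we seek bounds that depend only on norms. Our information-theoretic benchmarks use the standard hypercube method \citep{audibert2007,castro2008}, and we claim no novelty for them.

\paragraph{Constant-step stochastic approximation.}
Comparing SGD with a linearized recursion is classical \citep{polyak1992,bach2013}. \citet{pillaud2018} and \citet{nitanda2019} use concentration of the iterates to obtain fast passive classification rates. \citet{dieuleveut2020} show that a constant step creates a bias proportional to the step on strongly convex, non-quadratic objectives. We draw on all three ideas. In our setting the objective is non-convex, its Hessian has no useful lower bound, and the iterates need not be close to the optimum in norm. We therefore localize the linearization separately at each feature.

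\section{Problem Setup}
\label{sec:setup}

Let $(X,Y)\sim\mathcal P$, with $X\in\mathbb R^d$, $\|X\|\le1$, and $Y\in\{-1,+1\}$. The dimension is arbitrary. The learner sees the features of an i.i.d.\ stream and decides at each arrival whether to request the label. Write $b(x)=\E[Y\mid X=x]$ and $\sigma(x)=\operatorname{sgn}b(x)$. The excess binary risk of a linear predictor over the Bayes classifier is
\[
\exc(\theta)=\E\big[|b(X)|\,\one\{\operatorname{sgn}(\theta^\top X)\ne\sigma(X)\}\big].
\]
For a margin loss $\ell$ and a score $s\in\mathbb R$, define
\[
\ell'_y(s)=\partial_s\ell(ys),\qquad
R_x(s)=\E[\ell(Ys)\mid X=x],\qquad
e_x(s)=R_x(s)-\inf R_x .
\]
The risk that can be incurred on points of margin at most $\tau$ is
\[
m(\tau)=\E\big[|b(X)|\,\one\{|b(X)|\le\tau\}\big].
\]
We omit $x$ when it is clear, and $\E_X$ averages over a fresh feature only. The letters $c,C$ denote positive constants that may change between occurrences. They depend at most on the parameters $\alpha,K$ of Definition~\ref{def:class}.

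\section{Uncertainty Sampling beyond Convexity}

\subsection{Algorithm under Stream-Based Setting}

Algorithm~\ref{alg:us} is the stream-based algorithm of \citet{liu2023} for linear predictors, with the fixed step size used in their theorem. Its expected number of labels is $N=\sum_{t=1}^T\E[U(\theta_t^\top X_t)]$. We denote the history before round $t$ by $\mathcal F_t$.

\begin{algorithm}[ht]
\caption{Stream-based uncertainty sampling with a fixed step size}
\label{alg:us}
\begin{algorithmic}[1]
\Require Initial point $\theta_1$, step size $\eta$, horizon $T$, uncertainty function $U:\mathbb R\to[0,1]$
\For{$t=1,\dots,T$}
\State Receive $X_t$ and draw an independent $\xi_t\sim\operatorname{Unif}[0,1]$
\State Set $I_t=\one\{\xi_t\le U(\theta_t^\top X_t)\}$, and request $Y_t$ if $I_t=1$
\State $\theta_{t+1}\gets\theta_t-\eta I_t\,\ell'_{Y_t}(\theta_t^\top X_t)X_t$
\EndFor
\Ensure $\bar\theta_T=T^{-1}\sum_{t=1}^T\theta_t$
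\end{algorithmic}
\end{algorithm}

Our upper bounds concern the rule
\[
U_\mu(s)=\frac1{1+\mu|\varphi(s)|},\qquad \mu\ge0,
\]
where $\varphi(s)$ is the predicted mean of the label in one of two models.

\begin{example}[Margin-based model]\label{eg:margin}
Let $\ell(z)=\frac12(1-z)_+^2$ and $\varphi(s)=s$. Up to the factor $\frac12$, this is Example~2 of \citet{liu2023}. The derivative $R_x'$ is continuous and equals $s-b$ on $[-1,1]$. It has slope $(1+b)/2$ to the left of this interval and slope $(1-b)/2$ to the right.
\end{example}

\begin{example}[Probabilistic model]\label{eg:logistic}
Let $\ell(z)=\log(1+e^{-2z})$ and $\varphi(s)=\tanh s$. This is logistic regression, with $\ell'_y(s)=\varphi(s)-y$ and $R_x'(s)=\varphi(s)-b$.
\end{example}

In both examples, $\ell$ is nonnegative and convex, $\ell'$ is $1$-Lipschitz, and $\ell(0)\le1$. We write
\[
u(x)=\frac1{1+\mu|b(x)|},\qquad \bar u=\E[u(X)]
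\]
for the query probability and query rate of a model that predicts $b$ exactly.

\subsection{Surrogate Property under Uncertainty Weighting}

The equivalent loss is defined by $\tilde\ell'=U\ell'$. In Example~\ref{eg:margin}, its curvature at $z<0$ is $(1-\mu)/(1-\mu z)^2$, which is negative for $\mu>1$. We do not attempt to bound its excess risk. We work instead with the weighted conditional excess risk $U_\mu(s)e_x(s)$, which controls both the queries and the classification errors.

\begin{proposition}\label{prop:link}
In either example, the following hold for every $x$, $s$, and $\mu\ge0$:
\begin{enumerate}
\item[(i)] $\E[\ell'_Y(s)^2\mid X=x]\le2+2e_x(s)$;
\item[(ii)] $U_\mu(s)\le2u(x)+2\mu^2U_\mu(s)e_x(s)$;
\item[(iii)] if $\sigma s\le|b|/2$, then $U_\mu(s)e_x(s)\ge u|b|\,(|b|-\sigma s)/32$.
\end{enumerate}
\end{proposition}

Part (iii) places a convex hinge function below the weighted excess risk. This is enough to average the iterates.

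\begin{proposition}[Risk of an average]\label{prop:average}
For any $\theta_1,\dots,\theta_T$ and $\tau>0$, with $s_t=\theta_t^\top X$,
\[
\exc(\bar\theta_T)\le m(\tau)+\frac{64(\mu+1/\tau)}{T}\sum_{t=1}^T
\E_X\Big[U_\mu(s_t)e_X(s_t)\,\one\{|b|>\tau,\ \sigma s_t\le|b|/2\}\Big].
\]
\end{proposition}

All proofs are in the appendices.

\section{Sample Complexity for Binary Classification}

We first give a bound that allows misspecification, and then sharpen it for well-specified models. Finally, we convert both bounds into label complexities.

\subsection{Convergence Analysis for Non-Convex Loss}

\begin{theorem}[Excess binary risk without convexity]\label{thm:first}
Consider either example. Let $\theta^*$ be any vector with $\|\theta_1-\theta^*\|\le D$, and let $A=\E[e_X(\theta^{*\top}X)]$ be its approximation error. For $\mu\ge0$ and $0<\eta\le1/(2+4\mu^2)$, put
\[
\Gamma=\frac{D^2}{\eta T}+4\eta\bar u+2A.
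\]
Then Algorithm~\ref{alg:us} with $U=U_\mu$ satisfies, for every $\tau>0$,
\[
\E[\exc(\bar\theta_T)]\le m(\tau)+64\Big(\mu+\frac1\tau\Big)\Gamma,
\qquad
N\le2T\bar u+2\mu^2T\,\Gamma .
\]
\end{theorem}

\begin{remark}[Comparison with the convex bound]
For $\mu\le1$ and $T\ge36D^2$, the choices $\eta=D/\sqrt T$ and $\tau=\sqrt\Gamma$ give risk $O((D/\sqrt T+A)^{1/2})$. This is the form of the bound of \citet{liu2023}, with approximation error measured in the original loss. The improvement comes from large $\mu$. Let $A=0$ and $n\ge\max\{1,D^2\}$, and take
\[
\mu=1/\tau=(n/D^2)^{1/4},\qquad \eta=1/(6\mu^2),\qquad T=\lceil n/\bar u\rceil .
\]
Then $m(\tau)\le2\bar u/\mu$ and $\Gamma\le7\bar u/\mu^2$. Hence
\[
N=O(n),\qquad \E[\exc(\bar\theta_T)]=O\big(\bar u\,(D^2/n)^{1/4}\big).
\]
Their oracle-tuned bound has the square root of the query rate where ours has the rate $\bar u$ itself. Moreover, $\bar u$ now tends to $\Prob(b(X)=0)$ as $n$ grows.
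\end{remark}

\subsection{Refined Analysis via Linearization}

The term $\eta\bar u$ charges for the noise of every queried label. Most of this noise moves a given score by only about $\sqrt\eta$, which is harmless at larger margins. Our next result collects the noise from features with accurate scores into a linear recursion, and charges only for the linearization error. At the remaining features, the mean gradient is strong enough to absorb the noise.

\begin{theorem}[Second-order excess binary risk]\label{thm:second}
Suppose $b(x)=\varphi(\theta^{*\top}x)$ and $\|\theta_1-\theta^*\|\le D$, where $D\ge1$. In Example~\ref{eg:margin}, assume $|b|\le3/4$ and put $\beta=0$. In Example~\ref{eg:logistic}, put $\beta=1$. There are absolute constants $c_0,C>0$ such that, whenever
\[
0<\tau\le\frac{c_0}{1+\mu},\qquad 0<\eta\le\frac{c_0\tau^2}{\log(2+D+T)},
\]
Algorithm~\ref{alg:us} with $U=U_\mu$ satisfies
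\[
\E[\exc(\bar\theta_T)]\le m(\tau)+\frac C\tau
\left(\frac{D^2}{\eta T}+\eta^2\,\E\big[u(X)\,(\mu u(X)+\beta)^2\big]\right).
\]
\end{theorem}

The condition $|b|\le3/4$ keeps the optimal scores away from the points where the curvature of the squared margin loss jumps. Logistic regression needs no such condition, and its bound has no factor exponential in $\|\theta^*\|$.

\subsection{Label Complexity under Low Noise}

\begin{definition}\label{def:class}
Fix $\alpha>0$, $K\ge8$, and $D\ge1$. The class $\mathfrak P(\alpha,K,D)$ consists of all pairs $(\mathcal P,\theta_1)$, in all dimensions, such that $b(x)=\varphi(\theta^{*\top}x)$ for some $\theta^*$ with $\|\theta_1-\theta^*\|\le D$, and the Tsybakov condition
\[
\Prob(|b(X)|\le t)\le(Kt)^\alpha\qquad\text{for all }t>0
\]
holds. In Example~\ref{eg:margin} we also require $|b|\le3/4$. A learner is \emph{$\varepsilon$-accurate} if its expected excess binary risk is at most $\varepsilon$ throughout the class. Its \emph{cost} is the supremum over the class of its expected number of labels.
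\end{definition}

We call $U:\mathbb R\to[0,1]$ \emph{admissible} if it is continuous, even, and non-increasing on $[0,\infty)$. It may depend on $\varepsilon$ and be arbitrarily steep. Let
\[
\kappa(\alpha)=
\begin{cases}
4/(1+\alpha),&0<\alpha\le1,\\
(3+\alpha)/(1+\alpha),&1\le\alpha\le3,\\
3/2,&3\le\alpha\le5,\\
(4+\alpha)/(1+\alpha),&\alpha\ge5.
\end{cases}
\]
We can now state the main result.

\begin{theorem}[Label complexity of uncertainty sampling]\label{thm:main}
Let $\varepsilon$ be sufficiently small in terms of $\alpha$ and $K$, and put $L=\log(D/\varepsilon)$.
\begin{enumerate}
\item[(a)] Consider Example~\ref{eg:margin} with any $\alpha$, or Example~\ref{eg:logistic} with $\alpha\le5$. There are $\mu\ge0$, $\eta\in(0,1]$, and $T\le CD^2L\varepsilon^{-4}$ for which Algorithm~\ref{alg:us} with $U_\mu$ is $\varepsilon$-accurate and has cost at most
\[
CD^2L^2\,\varepsilon^{-\kappa(\alpha)}.
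\]
For $\alpha<1$, the factor $L^2$ can be omitted.
\item[(b)] For $\alpha\le1$, in either example, every $\varepsilon$-accurate active learner has cost at least $cD^2\varepsilon^{-\kappa(\alpha)}$.
\item[(c)] For $\alpha\le3$, in Example~\ref{eg:margin}, every $\varepsilon$-accurate choice of admissible $U$, $\eta\in(0,1]$, and $T$ has cost at least $c\,\varepsilon^{-\kappa(\alpha)}$.
\item[(d)] For every $\alpha$, in Example~\ref{eg:margin}, every $\varepsilon$-accurate choice of $U_\mu$, $\eta\in(0,1]$, and $T\le\varepsilon^{-5}$ has cost at least $c\,\varepsilon^{-\kappa(\alpha)}/\sqrt{\log(1/\varepsilon)}$.
\end{enumerate}
\end{theorem}

For $\alpha\le5$, the tuning in (a) has $\mu\asymp\varepsilon^{-1/(1+\alpha)}$. For $\alpha\le3$, it has $T\le CD^2L\varepsilon^{-(4+\alpha)/(1+\alpha)}$, again without $L$ when $\alpha<1$. By Proposition~\ref{prop:info} below, a stream of this length is needed, up to the factor $L$, even if every label is revealed. The label savings in this range therefore require almost no extra unlabeled data.

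\section{Boundaries of Uncertainty Sampling}

Parts (b)--(d) of Theorem~\ref{thm:main} rest on two kinds of limits. The first kind applies to every learner. The second comes from the dynamics of Algorithm~\ref{alg:us}.

\subsection{Information-Theoretic Limits}

\begin{proposition}\label{prop:info}
In either example, for small $\varepsilon$, every $\varepsilon$-accurate active learner has cost at least $cD^2\varepsilon^{-4/(1+\alpha)}$. This holds even if it knows the law of $X$. If the learner reads a stream of length $T$ and queries each arrival with conditional probability at most $U_{\max}$, then also
\[
T\,U_{\max}\ge cD^2\varepsilon^{-(4+\alpha)/(1+\alpha)}.
\]
\end{proposition}

Taking $U_{\max}=1$ gives the passive lower bound. Its exponent exceeds $\kappa(\alpha)$ for every $0<\alpha<5$.

\subsection{Limits of Fixed-Step Dynamics}

\begin{theorem}\label{thm:lower}
Consider Example~\ref{eg:margin} and sufficiently small $\varepsilon$. Suppose Algorithm~\ref{alg:us} is $\varepsilon$-accurate with an admissible $U$ and $\eta\in(0,1]$. Put $W=T\,U(1/8)$.
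\begin{enumerate}
\item[(i)] The cost is at least $W$, and $W\ge1/(86\,\eta\varepsilon)$.
\item[(ii)] The step size satisfies $\eta\le C\varepsilon^{2/(1+\alpha)}$.
\item[(iii)] If $U=U_\mu$ with $\mu\ge1$, and $W\le\varepsilon^{-2}$, then $\eta^2\le C\varepsilon\log(2+\mu)$.
\item[(iv)] If the equivalent loss is convex, the cost is at least $cD^2\varepsilon^{-(4+\alpha)/(1+\alpha)}$.
\end{enumerate}
\end{theorem}

The first three parts describe different obstacles. In (i), a rare point that is confidently wrong receives the same query probability as a common point that is confidently right. Correcting the former requires paying for the latter. A larger step would make the correction cheaper, but in (ii) it makes small-margin predictions unreliable even after averaging. In (iii), a fluctuating score lingers where it is queried less often. This creates a bias of order $\eta$ in each of many coordinates, and a single feature can add these biases up. Part (iv) shows that no sharper analysis within the convex regime could have produced our rates for $\alpha<5$.

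\begin{remark}[Scope]
As in \citet{liu2023}, the class constrains $\|\theta_1-\theta^*\|$ but not $\|\theta_1\|$. The proof of Theorem~\ref{thm:lower} uses initial points of large norm, and we do not claim it for the subclass with $\theta_1=0$. Proposition~\ref{prop:info} does use $\theta_1=0$. The separation from passive learning and the minimax optimality for $\alpha<1$ therefore hold for that subclass as well.
\end{remark}

\section{Summary}

A sharply peaked query probability destroys the convexity of the equivalent loss, and this is the regime in which uncertainty sampling saves a polynomial number of labels. For the margin-based rule, we obtained the exact label-complexity exponent at every noise level. It is governed in turn by information, by confident mistakes, and by the bias that the query rule induces.

Our analysis covers two linear models, whereas the convex theorem of \citet{liu2023} allows general parameterizations. Our tuning also uses $\alpha$, $K$, and $D$. It remains open whether another uncertainty function improves the exponent for $\alpha>3$, and whether a time-varying step size avoids the obstacles of Theorem~\ref{thm:lower}.

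\appendix

\section{Proofs of Upper Bounds}

We use the following inequality of \citet{freedman1975}. Suppose a martingale $(S_k)$ starts at zero, has increments bounded in absolute value by $r$, and has total conditional variance at most $v$ almost surely. Then
\begin{equation}\label{eq:freedman}
\Prob\Big(\max_k|S_k|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2v+2ra/3}\Big).
\end{equation}
In this appendix, $U$ stands for $U_\mu(s)$.

\subsection{Proof of Proposition \ref{prop:link}}
\begin{proof}
Any function $F$ with a $1$-Lipschitz derivative satisfies $F'^2\le2(F-\inf F)$. Applying this to $\ell$ and using $\inf R_x\le\ell(0)\le1$ gives (i).

For (ii), we may assume $U>2u$. Then $\mu|b|>1+2\mu|\varphi(s)|$, so $\mu>0$ and $|b|-|\varphi(s)|>1/\mu$. In particular $|\varphi(s)|<1$, so $R'(s)=\varphi(s)-b$ in both examples. Thus $e(s)\ge R'(s)^2/2\ge1/(2\mu^2)$, which proves (ii).

For (iii), assume $b>0$ by symmetry; the case $b=0$ is trivial. Let $s\le b/2$, $r=(s+b)/2$, and $w=b-\varphi(s)$. We claim that $-R'(r)\ge w/8$. In Example~\ref{eg:margin}, $R'$ vanishes at $b$ and has slope at least $1/2$ to its left, so $-R'(r)\ge(b-r)/2=w/4$. In Example~\ref{eg:logistic} with $s\ge-b$, we have $0\le r\le3b/4$ and $w\le2b$, so $-R'(r)\ge b/4\ge w/8$. If instead $s<-b$, concavity on $[0,\infty)$ and the Lipschitz property of $\tanh$ give
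\[
-R'(r)=b+\tanh\frac{|s|-b}2\ge b+\frac{\tanh|s|-b}{2}=\frac w2 .
\]
This proves the claim. Since $R'$ is non-decreasing, $e(s)\ge R(s)-R(r)\ge(b-s)w/16$. Finally, $w\ge b/2$ and $w\ge|\varphi(s)|$, so $Uw\ge w/(1+\mu w)\ge ub/2$. Combining the last two bounds proves (iii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:average}}
\begin{proof}
Features with $|b|\le\tau$ contribute at most $m(\tau)$. For any other feature, convexity of the hinge and Proposition~\ref{prop:link}(iii) give
\begin{align*}
|b|\,\one\{\sigma\bar\theta_T^\top x\le0\}
&\le2\big(|b|/2-\sigma\bar\theta_T^\top x\big)_+
\le\frac2T\sum_t\big(|b|/2-\sigma s_t\big)_+\\
&\le\frac{64}{u|b|T}\sum_tU_\mu(s_t)e_x(s_t)\,\one\{\sigma s_t\le|b|/2\}.
\end{align*}
Now use $1/(u|b|)=\mu+1/|b|\le\mu+1/\tau$ and integrate.
\end{proof}

\subsection{Proof of Theorem \ref{thm:first}}
\begin{proof}
Let $s=\theta_t^\top X_t$, $s^*=\theta^{*\top}X_t$, and $J_t=\E[U e_{X_t}(s)]$. Convexity of the original loss gives $R'(s)(s-s^*)\ge e(s)-e(s^*)$. Expand the update and use $U\le1$ and Proposition~\ref{prop:link}(i)--(ii):
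\begin{align*}
\E\|\theta_{t+1}-\theta^*\|^2-\E\|\theta_t-\theta^*\|^2
&\le-2\eta\,\E[UR'(s)(s-s^*)]+\eta^2\,\E[U(2+2e(s))]\\
&\le-2\eta(J_t-A)+\eta^2\big(4\bar u+(2+4\mu^2)J_t\big)\\
&\le-\eta J_t+2\eta A+4\eta^2\bar u .
\end{align*}
Summing over $t$ yields $T^{-1}\sum_tJ_t\le\Gamma$. Proposition~\ref{prop:average} gives the risk bound, and Proposition~\ref{prop:link}(ii) gives the label bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:second}}
\begin{proof}
We take $c_0\le1/300$, and decrease it once more in Step~2. For a feature $x$ and a score $s$, write
\[
f=\theta^{*\top}x,\quad \Delta=s-f,\quad q=R''_x(f),\quad h=uq,\quad
g=UR_x'(s),\quad\lambda=\mu u+\beta .
\]
Thus $q=1$ in Example~\ref{eg:margin} and $q=1-b^2$ in Example~\ref{eg:logistic}. The quantity $g$ is the derivative of the conditional equivalent risk. Since $f$ minimizes $R_x$,
\begin{equation}\label{eq:basic}
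0\le Ue_x(s)\le g\Delta,\qquad |g|\le|\Delta|,\qquad
\E[\ell'_Y(s)^2\mid x]\le q+2R'(s)\Delta .
\end{equation}
For the last inequality, the left side equals $2R(s)\le1+2e(s)$ in Example~\ref{eg:margin}, and $q+R'(s)^2$ in Example~\ref{eg:logistic}. Call $(x,s)$ \emph{near} if $|\Delta|<\tau/2$, and \emph{far} otherwise.

\medskip\noindent\textbf{Step 1: Local estimates.}
Let $|\Delta|\le\tau/2$. In Example~\ref{eg:margin}, $|s|\le1$ and $R'(s)=\Delta$. In Example~\ref{eg:logistic}, $\log\varphi'$ is $2$-Lipschitz. Hence in both cases
\[
|R'(s)-q\Delta|\le3\beta q\Delta^2,\qquad q|\Delta|/2\le|R'(s)|\le2q|\Delta| .
\]
Since $|\varphi(s)-b|\le|\Delta|$ and $\mu|\Delta|\le1/2$, we also have $U\le2u$ and $|U-u|\le2\mu u^2|\Delta|$. Together with \eqref{eq:basic}, these bounds give, for near pairs,
\begin{equation}\label{eq:near}
|g-h\Delta|\le4h\lambda\Delta^2,\qquad
U\,\E[\ell'_Y(s)^2\mid x]\le3h,\qquad|\ell'_Y(s)|\le2 .
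\end{equation}

For a far pair, put $w=|\varphi(s)-b|$. Monotonicity of $\varphi$ gives $w\ge q\tau/4$. Also $|R'(s)|\ge w/8$; in Example~\ref{eg:margin} this uses $|b|\le3/4$. Moreover $U\ge1/(u^{-1}+\mu w)$, and $w/(u^{-1}+\mu w)$ increases with $w$. It follows that $|g|\ge h\tau/64$ and $R'(s)\Delta\ge q\tau^2/64$. With \eqref{eq:basic}, we obtain, for far pairs,
\begin{equation}\label{eq:far}
|g|\ge h\tau/64,\qquad U\,\E[\ell'_Y(s)^2\mid x]\le65\,g\Delta/\tau^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: A linear process for the near noise.}
From now on, the score in round $t$ is $s=\theta_t^\top x$. Split the queried gradient according to whether $X_t$ is near or far, and center each part given $\mathcal F_t$:
\[
I_t\,\ell'_{Y_t}(\theta_t^\top X_t)X_t=\E_X[gX]+M_t^{\rm near}+M_t^{\rm far}.
\]
Let $H=\E[h(X)XX^\top]$. This matrix is deterministic and satisfies $0\preceq H\preceq I$. By \eqref{eq:near}, $\|M_t^{\rm near}\|\le4$, and the conditional covariance of $M_t^{\rm near}$ is at most $3H$, whatever the value of $\theta_t$. Define
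\[
\zeta_1=0,\qquad\zeta_{t+1}=(I-\eta H)\zeta_t-\eta M_t^{\rm near}.
\]
For fixed $t$ and $\|x\|\le1$,
\[
x^\top\zeta_t=-\eta\sum_{k<t}x^\top(I-\eta H)^{t-1-k}M_k^{\rm near}
\]
is a sum of martingale differences bounded by $4\eta$. Diagonalizing $H$ shows that their total conditional variance is at most
\[
3\eta^2\sum_{j\ge0}x^\top H(I-\eta H)^{2j}x\le3\eta .
\]
By \eqref{eq:freedman}, $\Prob(|x^\top\zeta_t|\ge a)\le2\exp(-a^2/(6\eta+3\eta a))$. Put $B=2+D+T$. Integrating this tail bound, and taking $c_0$ small enough, gives
\begin{equation}\label{eq:zeta}
\E[(x^\top\zeta_t)^4]\le C\eta^2,\qquad
\Prob(|x^\top\zeta_t|>\tau/128)\le2B^{-3}.
\end{equation}

\medskip\noindent\textbf{Step 3: Descent of the remainder.}
Let $v_t=\theta_t-\theta^*-\zeta_t$. At a feature $x$, write
\[
\zeta=x^\top\zeta_t,\qquad z=x^\top v_t=\Delta-\zeta,\qquad G=g-h\zeta .
\]
Then $v_{t+1}=v_t-\eta\,\E_X[GX]-\eta M_t^{\rm far}$. Since $\|\E_X[GX]\|^2\le\E_X[G^2]$,
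\begin{equation}\label{eq:descent}
\E[\|v_{t+1}\|^2\mid\mathcal F_t]\le\|v_t\|^2-\eta\,\E_X[\Phi],
\qquad
\Phi=2Gz-\eta G^2-\eta\one_{\rm far}\,U\,\E[\ell'_Y(s)^2\mid x].
\end{equation}
We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
\Phi\ge\tfrac14\,g\Delta\,\one_{\rm far}-141\,h\lambda^2\zeta^4-CB^2\,\one\{|\zeta|>\tau/128\}.
\end{equation}

First suppose that $|\zeta|\le\tau/128$ and the pair is far. By \eqref{eq:far}, $|h\zeta|\le|g|/2$, and also $|\zeta|\le|\Delta|/2$. Hence $Gz\ge g\Delta/4$ and $G^2\le3g^2\le3g\Delta$. Therefore
\[
\Phi\ge\big(\tfrac12-3\eta-65\eta/\tau^2\big)g\Delta\ge\tfrac14g\Delta .
\]

Next suppose that $|\zeta|\le\tau/128$ and the pair is near. Then $|z|\le\tau$, so $8\lambda|z|\le8(1+\mu)\tau\le1/2$. By \eqref{eq:near},
\[
|G-hz|=|g-h\Delta|\le8h\lambda(z^2+\zeta^2)\le\tfrac12h|z|+8h\lambda\zeta^2 .
\]
Thus $2Gz\ge hz^2-16h\lambda\zeta^2|z|$. Since $h\le1$, also $G^2\le5hz^2+128h\lambda^2\zeta^4$. Using $\eta\le1/10$ and minimizing over $z$,
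\[
\Phi\ge\tfrac12hz^2-16h\lambda\zeta^2|z|-13h\lambda^2\zeta^4\ge-141h\lambda^2\zeta^4 .
\]

It remains to treat $|\zeta|>\tau/128$. A gradient step of size $\eta\le1$ on a convex $1$-smooth function is nonexpansive, and each of our steps would move $\theta^*$ by at most $2\eta$. Hence $\|\theta_t-\theta^*\|\le D+2\eta T\le B$. Also $\|\zeta_t\|\le4\eta T\le B$. By \eqref{eq:basic}, $|\Phi|+g\Delta\le CB^2$ always. This completes the proof of \eqref{eq:pointwise}.

\medskip\noindent\textbf{Step 4: Conclusion.}
Sum \eqref{eq:descent} over $t$, and apply \eqref{eq:pointwise}, \eqref{eq:zeta}, and Fubini's theorem. Since $\|v_1\|\le D$, $h\le u$, and $1/B\le D^2/(\eta T)$,
\[
\frac1T\sum_{t=1}^T\E\big[g\Delta\,\one_{\rm far}\big]
\le C\Big(\frac{D^2}{\eta T}+\eta^2\,\E[u\lambda^2]\Big).
\]
In both examples $\sigma f\ge|b|$. Thus every pair with $|b|>\tau$ and $\sigma s\le|b|/2$ is far. The theorem follows from Proposition~\ref{prop:average}, the first inequality in \eqref{eq:basic}, and $\mu\le1/\tau$.
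\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}
\begin{proof}
It suffices to obtain risk at most $C\varepsilon$ and then rescale $\varepsilon$. Put $\delta=\varepsilon^{1/(1+\alpha)}$, so that $m(\tau)\le K^\alpha\varepsilon$ for $\tau\le\delta$. In every case we take
\[
T=\Big\lceil\frac{D^2}{\eta\delta\varepsilon}\Big\rceil,
\qquad\text{so that}\qquad\frac{D^2}{\eta T}\le\delta\varepsilon .
\]
For $\mu=1/\delta$ we have $u=\delta/(\delta+|b|)$. Summing the Tsybakov condition over dyadic ranges of $|b|$ gives, for $k\in\{1,3\}$,
\begin{equation}\label{eq:moments}
\E[u^k]\le C\delta^{\min\{\alpha,k\}}\quad(\alpha\ne k),\qquad
\E[u^k]\le C\delta^kL\quad(\alpha=k).
\end{equation}
For this $\mu$ and any $\eta\le\delta^2/6$, Theorem~\ref{thm:first} applies with $A=0$ and gives
\begin{equation}\label{eq:labels}
N\le C\Big(T\bar u+\frac{D^2}{\delta^2\eta}\Big).
\end{equation}

\emph{Case $\alpha<1$.} Take $\mu=1/\delta$, $\tau=\delta$, and $\eta=\delta^2/6$. By \eqref{eq:moments}, $\Gamma\le C\delta\varepsilon$, so Theorem~\ref{thm:first} bounds the risk by $C\varepsilon$. By \eqref{eq:labels}, $N\le CD^2\delta^{-4}$.

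\emph{Case $1\le\alpha\le5$.} Take $\mu=1/\delta$, $\tau=c_0\delta/2$, and $\eta=\min\{c_1\delta^2/L,\sqrt\varepsilon\}$. Since $\log(2+D+T)\le C(L+\log(1/c_1))$, Theorem~\ref{thm:second} applies when the constant $c_1$ is small enough. We have $\mu u\ge1/2$, so $\mu u+\beta\le3\mu u$. The risk is therefore at most
\[
C\varepsilon+C\eta^2\delta^{-3}\,\E[u^3].
\]
By \eqref{eq:moments}, the second term is at most $C\delta^{1+\alpha}$ for $\alpha\le3$, and at most $C\eta^2$ for $\alpha>3$. Both are at most $C\varepsilon$. Since $\bar u\le C\delta L$ and $\delta^2\ge\varepsilon$, \eqref{eq:labels} gives
\[
N\le\frac{CD^2L}{\eta\varepsilon}
\le CD^2L^2\max\{\delta^{-2}\varepsilon^{-1},\varepsilon^{-3/2}\}
=CD^2L^2\varepsilon^{-\kappa(\alpha)}.
\]

\emph{Case $\alpha>5$, Example~\ref{eg:margin}.} Take $\mu=0$, $\tau=c_0\delta$, and $\eta=c_1\delta^2/L$. The last term in Theorem~\ref{thm:second} vanishes, so the risk is at most $C\varepsilon$. The cost is $T\le CD^2L\delta^{-3}\varepsilon^{-1}$. This passive tuning is valid for every $\alpha$, which shows that the passive exponent in Table~\ref{tab:rates} is attained.

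The stated bounds on $T$ follow from its definition in each case.
\end{proof}

\section{Proofs of Lower Bounds}

\subsection{Proof of Proposition \ref{prop:info}}
\begin{proof}
Let $\delta=(16\varepsilon)^{1/(1+\alpha)}\le1/2$ and $d=\lfloor D^2/(2\delta^2)\rfloor$. Let $\mathbf e_0,\dots,\mathbf e_d$ be orthonormal. Give each of $\mathbf e_1,\dots,\mathbf e_d$ mass $\delta^\alpha/d$, and give $\mathbf e_0$ the remaining mass. For $\omega\in\{\pm1\}^d$, set
\[
\theta_1=0,\qquad\theta^*=\tfrac12\mathbf e_0+\delta\sum_{i=1}^d\omega_i\mathbf e_i .
\]
We have $\|\theta^*\|\le D$, $\delta/2\le\varphi(\delta)\le\delta$, and $1/8\le\varphi(1/2)\le1/2$. Since $K\ge8$, these instances belong to the class.

Let $n_i$ be the expected number of labels observed at $\mathbf e_i$, averaged over a uniform $\omega$, and let $n=\sum_{i\ge1}n_i$. The Kullback--Leibler divergence between labels with means $\varphi(\delta)$ and $-\varphi(\delta)$ is at most $3\delta^2$. Consider the total variation distance between the transcripts under $\omega$ and under $\omega$ with its $i$th sign flipped. By the chain rule, Pinsker's inequality, and Jensen's inequality, its average over $\omega$ and $i$ is at most $\sqrt{3\delta^2n/(2d)}$.

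If $n\le d/(6\delta^2)$, this average is at most $1/2$. The average probability of predicting the wrong sign at $\mathbf e_i$ is then at least $1/4$. The average excess risk is at least $\delta^{1+\alpha}/8=2\varepsilon$, a contradiction. Hence $n\ge D^2/(24\delta^4)$, which proves the first claim. The second follows because $n\le TU_{\max}\delta^\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first reduce to instances in which part of each score is frozen. Put $\gamma=\eta/4$.

An \emph{offset instance} consists of a random pair $(O,V)\in[-1,1]\times\mathbb R^d$ with $\|V\|\le1$, a vector $w^*$ with $\|w^*\|\le1/2$, and a label with conditional mean $b=O+w^{*\top}V$. We require $|b|\le3/4$ and the Tsybakov condition. The \emph{offset algorithm} starts at $w=0$, uses the score $s=O+w^\top V$, and queries with probability $U(s)$. After a query, it updates $w\gets w-\gamma\ell'_Y(s)V$. Let $\bar s$ be the time-averaged score at a fresh test pair.

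We claim that, on every offset instance,
\begin{equation}\label{eq:offset}
\E\big[|b|\,\one\{b\bar s<0\}\big]\le\varepsilon,
\end{equation}
and the expected number of queries is at most the cost of Algorithm~\ref{alg:us}. To see this, take $\Lambda\ge2$ and set
\[
X=(O/\Lambda,\,V/2),\qquad\theta_1=(\Lambda,0),\qquad\theta^*=(\Lambda,2w^*).
\]
This instance belongs to the class. Write $\theta_t=(\Lambda a_t,2w_t)$, so that the score is $a_tO+w_t^\top V$. A query changes $a_t$ by $-\eta\ell'_Y(s)O/\Lambda^2$ and $w_t$ by $-\gamma\ell'_Y(s)V$. Run both algorithms on the same data and the same $\xi_t$. Almost surely, no $\xi_t$ equals the query probability of the offset algorithm. By continuity of $U$ and induction on $t\le T$, the query decisions agree for large $\Lambda$, and the scores converge as $\Lambda\to\infty$. Fatou's lemma gives \eqref{eq:offset}, and bounded convergence gives the claim about queries.

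In the constructions below, all unassigned mass is placed on $(O,V)=(1/8,0)$. Queries there do not change $w$. Since $K\ge8$, the Tsybakov condition needs checking only for $t<1/8$.

\begin{proof}[Proof of (i)]
If all mass is on $(1/8,0)$, the expected number of queries is $W$. This proves the first claim.

Next let $d=1$ and $w^*=1/2$, and put mass $32\varepsilon$ on $(-3/8,1)$. This point has $b=1/8$ and initial score $-3/8$. Until its score leaves $[-5/8,-1/8]$, it is queried with probability at most $32\varepsilon U(1/8)$ per round, and each query moves the score by at most $2\gamma$. Leaving the interval requires a total movement of at least $1/4$. By Markov's inequality, this has probability at most $64\eta\varepsilon W$. If the score never leaves, the point is misclassified and contributes $4\varepsilon$. Thus \eqref{eq:offset} gives $64\eta\varepsilon W\ge3/4$.
\end{proof}

\begin{proof}[Proof of (ii)]
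For small $\rho>0$, let $n=\lceil\rho^{-2}\rceil$ and consider the chain
\[
S_0=\rho,\qquad S_{k+1}=S_k+\rho^2(Y_k-S_k),
\]
where the $Y_k\in\{\pm1\}$ are i.i.d.\ with mean $\rho$. The chain stays in $[-1,1]$. Let $\mathcal T$ be the event that
\begin{align*}
-3\rho\le S_k\le2\rho&\quad(0\le k<n),&
-3\rho\le S_k\le-2\rho&\quad(n\le k<6n),\\
S_k<0&\quad(6n\le k<7n),&
S_k\le-3\rho&\quad(7n\le k<28n).
\end{align*}
The variables $Q_k=S_k/\rho-1$ satisfy $Q_{k+1}=(1-\rho^2)Q_k+\rho(Y_k-\rho)$. By Donsker's theorem and Gronwall's inequality, their interpolation in the time $k/n$ converges weakly as $\rho\to0$ to the Ornstein--Uhlenbeck process $\mathrm dQ=-Q\,\mathrm dr+\mathrm dB$ started at zero. Its law on $C[0,28]$ gives positive mass to every open ball around a continuous path from zero. The event $\mathcal T$ holds whenever $S/\rho$ stays within $1/4$ of the piecewise linear path through
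\[
(0,1),\quad(1,-5/2),\quad(6,-5/2),\quad(7,-4),\quad(28,-4).
\]
Hence there are absolute constants $\pi_0>0$ and $0<\rho_0\le1/24$ such that $\Prob(\mathcal T)\ge\pi_0$ for all $\rho\le\rho_0$.

Now set $\rho=\rho_0\sqrt\gamma$ and $p=10n/(TU(3\rho))$. By monotonicity of $U$ and part (i),
\[
p\le\frac{20}{\rho^2W}\le C\varepsilon .
\]
It suffices to show that $\rho^{1+\alpha}\le C\varepsilon$. This is immediate if $\rho^\alpha<p$. Otherwise, let $d=\lfloor\rho^\alpha/p\rfloor$ and $w^*=0$, and put mass $p$ on each of the points $(\rho,\rho_0\mathbf e_i)$, $i\le d$. These points have $b=\rho$ and total mass in $[\rho^\alpha/2,\rho^\alpha]$, so the Tsybakov condition holds.

Fix one of these points. Indexed by its own queries, its score is the chain $(S_k)$. Given this chain, the numbers $J_k$ of rounds spent in successive states are independent geometric variables with parameters $pU(S_k)$. A zero parameter means $J_k=\infty$. By Chebyshev's inequality, a sum of $j$ i.i.d.\ geometric variables lies between $1/2$ and $3/2$ times its mean with probability at least $1-4/j$. Condition on a chain in $\mathcal T$ and use stochastic domination. With probability at least $1-16/n\ge1/2$, all of the following hold:
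\begin{align*}
\sum_{k<6n}J_k&\le\frac{9n}{pU(3\rho)}<T,&
\sum_{7n\le k<28n}J_k&\ge\frac{21n}{2pU(3\rho)}>T,\\
\sum_{k<n:\,S_k>0}J_k&\le\frac{3n}{2pU(2\rho)},&
\sum_{n\le k<6n}J_k&\ge\frac{5n}{2pU(2\rho)} .
\end{align*}
By the first line, the run completes all states $k<6n$ and never reaches state $28n$. By the second line, the score spends more time at or below $-2\rho$ than in $(0,2\rho]$. It never exceeds $2\rho$, so $\bar s<0$. Now \eqref{eq:offset} gives $\pi_0\rho^{1+\alpha}/4\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of (iii)]
If the claim fails, there is a sequence of $\varepsilon$-accurate choices with $\mu\ge1$ and $W\le\varepsilon^{-2}$ along which
\begin{equation}\label{eq:contra}
\varepsilon\to0,\qquad\varepsilon\log(2+\mu)/\gamma^2\to0 .
\end{equation}
By (ii), $\gamma\le C\varepsilon^{2/(1+\alpha)}$. Define
\[
u_0=U_\mu(1/4),\qquad k=\mu u_0\in[4/5,4],\qquad
d=\lfloor\gamma Tu_0/2\rfloor,\qquad\nu=\frac{\gamma u_0}{2d}.
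\]
Since $W/2\le Tu_0\le W$, part (i) gives, eventually,
\[
c/\varepsilon\le d\le\varepsilon^{-2},\qquad\nu T\in[1,2],\qquad Tu_0/d\le4/\gamma .
\]
Let $(z_1,z_2)$ solve
\begin{equation}\label{eq:ode}
\dot z_1=-z_1+kz_2,\qquad\dot z_2=-2z_2+\tfrac{15}{16},\qquad z_1(0)=z_2(0)=0 .
\end{equation}
Both coordinates remain in $[0,2]$. There is an absolute constant $a$ such that the average of $az_1$ over $[0,r]$ is at least $1$, for all $r\in[1,2]$ and $k\in[4/5,4]$.

Take $w^*=0$. Put mass $1/(2d)$ on each \emph{carrier} $(1/4,\mathbf e_i)$, $i\le d$. Put mass $16\varepsilon$ on the \emph{probe}, for which $O\sim\operatorname{Unif}[1/4,1/2]$ and $V=-\frac a{\gamma d}(1,\dots,1)$. This is eventually a valid instance, because $\|V\|^2=a^2/(\gamma^2d)\le C\varepsilon/\gamma^2\to0$. Write $w_i$ for the coordinates of the current iterate, and set
\[
Z_1=\frac1{\gamma d}\sum_iw_i,\qquad Z_2=\frac1{\gamma d}\sum_iw_i^2 .
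\]
The score of the probe is $O-aZ_1$. We show that $(Z_1,Z_2)$ follows \eqref{eq:ode} in the time $\nu t$. Stop the process when $\max_i|w_i|>\gamma^{1/3}$, $|Z_1|>3$, or $Z_2>3$. The estimates below concern the stopped process.

\emph{Probe updates.} For every $y\in\mathbb R$,
\[
\E[U_\mu(O-y)]\le8\int_0^{1/8}U_\mu(s)\,\mathrm ds\le Cu_0\log(2+\mu).
\]
A probe query changes all coordinates by the same amount, of size at most $a(2+3a)/d$. The expected sum of these sizes over the run is at most
\[
C\varepsilon\log(2+\mu)\,Tu_0/d\le C\varepsilon\log(2+\mu)/\gamma=o(\gamma)
\]
by \eqref{eq:contra}. The total effect of the probe on $Z_1$ and $Z_2$ therefore tends to zero in probability.

\emph{Carrier updates.} Since $U_\mu(1/4+w_i)=u_0/(1+kw_i)$, carrier $i$ is queried in a given round with probability $\nu/(\gamma(1+kw_i))$. The query changes $w_i$ by $\gamma(Y-1/4-w_i)$, where $Y$ has mean $1/4$ and variance $15/16$. Use
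\[
\frac{w_i}{1+kw_i}=w_i-\frac{kw_i^2}{1+kw_i}.
\]
The conditional mean increments of $Z_1$ and $Z_2$ due to carriers are then, respectively,
\[
\nu\big(-Z_1+kZ_2+O(\gamma^{1/3})\big),\qquad
\nu\big(-2Z_2+\tfrac{15}{16}+O(\gamma^{1/3})\big).
\]
Some carrier is queried with probability at most $u_0$, and this changes each $Z_j$ by at most $2/d$. The martingale parts thus have total variance at most $4Tu_0/d^2\le C\varepsilon/\gamma\to0$. Also $\nu\to0$. By Doob's and Gronwall's inequalities, $(Z_1,Z_2)$ at round $t$ differs from $(z_1,z_2)(\nu t)$ by $o(1)$ in probability, uniformly up to and including the stopping time.

\emph{The process is not stopped.} The preceding estimate rules out $|Z_1|>3$ and $Z_2>3$ with probability tending to one. For each $i$, the martingale part of the carrier updates of $w_i$ has increments at most $4\gamma$ and total conditional variance at most $8\gamma\nu T\le16\gamma$. By \eqref{eq:freedman}, the probability that any of these martingales exceeds $\gamma^{2/5}$ in absolute value is at most $2d\exp(-c\gamma^{-1/5})$. This tends to zero, because $d\le\varepsilon^{-2}$ and $\gamma\le C\varepsilon^{2/(1+\alpha)}$. The mean carrier increment of $w_i$ has size at most $2\nu|w_i|$. Gronwall's inequality therefore gives
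\[
\max_i|w_i|\le e^4(\gamma^{2/5}+\gamma)<\gamma^{1/3}
\]
throughout the run, with probability tending to one.

It follows that the time average of $aZ_1$ exceeds $1/2$ with probability tending to one. On this event the probe is misclassified for every value of $O$. The left side of \eqref{eq:offset} is then at least $(4-o(1))\varepsilon$, a contradiction.
\end{proof}

\begin{proof}[Proof of (iv)]
If $\tilde\ell'(z)=-U(z)(1-z)_+$ is non-decreasing, comparing $z=-1/8$ with $z=0$ gives $U(1/8)\ge\frac89U(0)$. By (i), the cost is at least $\frac89TU(0)$. Apply Proposition~\ref{prop:info} with $U_{\max}=U(0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)--(d)}
\begin{proof}
Part (b) is the first claim of Proposition~\ref{prop:info}.

Theorem~\ref{thm:lower}(i)--(ii) bounds the cost of every admissible rule from below by $c\,\varepsilon^{-(3+\alpha)/(1+\alpha)}$. Together with (b), this proves (c), and also (d) for $\alpha\le3$.

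Let $\alpha>3$, so that $\kappa(\alpha)=\min\{3/2,(4+\alpha)/(1+\alpha)\}$. If $\mu\le1$, the equivalent loss is convex, and Theorem~\ref{thm:lower}(iv) applies. Suppose $\mu>1$. If $W>\varepsilon^{-2}$, the claim follows from Theorem~\ref{thm:lower}(i). Otherwise, parts (i) and (iii) give a cost of at least
\[
\frac{c\,\varepsilon^{-3/2}}{\sqrt{\log(2+\mu)}}.
\]
Finally, part (i) gives $T/(1+\mu/8)=W\ge1$ for small $\varepsilon$. Hence $\mu\le8T\le8\varepsilon^{-5}$, which proves (d).
\end{proof}

\end{document}
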